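# The variance threshold in black box Lagrange random variate generation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A generalized Lagrange random variate is the total size of a Galton-Watson process. We study exact generators that know the offspring mean $m\le 1$ and otherwise see the offspring law only through a black box, which returns the sum of any requested number of offspring variables in unit time. Given a variance bound and a nondegeneracy condition, we obtain a generator whose expected time is bounded uniformly in the offspring law and in the number $k$ of ancestors, the critical case included. It covers the Borel-Tanner, Haight, Poisson-Poisson and Abel distributions without evaluating any of their probabilities. The variance bound cannot be replaced by a bound on a moment of order $\beta<2$: every black box generator that is exact on the resulting class needs at least a constant times $\log k$ calls for some member of the class.

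## 1. Lagrange distributions and black boxes.

Let $\xi$ have generating function $f(s)=\sum_i p_is^i$, with $p_0>0$, mean $m\le1$ and variance $\sigma^2$. The total size $N_k$ of a Galton-Watson process with offspring law $f$ and $k$ ancestors has the $(f,s^k)$ generalized Lagrange probability distribution (GLPD) of Consul and Shenton (1972). Drawing $k$ from a law with generating function $y$ gives the $(f,y)$ GLPD, so it suffices to treat each $k\ge1$. For independent copies $\xi_i$ of $\xi$, put
$$W_n=n-(\xi_1+\cdots+\xi_n),\qquad P_n(x)=P\{W_n=x\},\qquad \mu=1-m .$$
Then $N_k$ is distributed as the time at which $W$ first reaches $k$, and (Dwass, 1969)
$$P\{N_k=n\}=\frac kn\,P_n(k).\tag{1}$$

Devroye (1992) proposed two generators for these laws.

- His branching process method draws one generation at a time, and needs nothing but variates with generating function $f^n$. It uses at most $1+(1+\log k)/(1-m)$ of them on average when $m<1$. Its expected time is infinite when $m=1$ and $\sigma^2<\infty$.
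- His uniform bounding method evaluates (1), and takes $O(\sqrt k)$ iterations for three parametric families.

For uniformly bounded time, he suggested designing a rejection algorithm for each family, as he had done for the Poisson-Poisson law (Devroye, 1989). General purpose generators for discrete laws do not fill the gap. That of Devroye (1987) needs log-concavity of the target law, and that of Barabesi and Pratelli (2012) needs its variance to be finite. Both conditions fail when $m=1$, and both methods evaluate the probabilities.

We ask whether the resource used by the branching process method is already enough for uniform speed.

THE MODEL. A *call* to the box, with an integer $n\ge1$ of our choice, returns a fresh variate with generating function $f^n$, or equivalently a copy of $W_n$. A *black box generator* receives a few numerical inputs and has no other access to $f$. As in Devroye (1986), real numbers are stored exactly. A call, a uniform variate, an arithmetic operation, a truncation and an evaluation of an elementary function each cost one time unit.

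For $0<a\le1$ and $v>0$, say that $(f,v)$ is *$a$-regular* if
$$m\le1,\qquad p_0\ge a,\qquad \sigma^2\le v,\qquad |f(e^{it})|\le e^{-avt^2}\quad(|t|\le\pi).$$
The last condition is a quantitative form of aperiodicity. Since $|f(e^{it})|^2\le1-2p_0p_1(1-\cos t)$, it holds whenever
$$p_0p_1\ge5av.\tag{2}$$

**THEOREM 1.** *For each $a$ there is a black box generator with inputs $k,m,v$ that, for all $k\ge1$ and all $a$-regular $(f,v)$, returns a variate distributed exactly as $N_k$. Its expected time is bounded by a constant depending only upon $a$.*

Let $\mathcal F_\beta(b,M)$ be the class of all $f$ with $m\le1$, $p_0\ge b$, $p_1\ge b$ and $E\xi^\beta\le M$. We call $f$ critical if $m=1$.

**THEOREM 2.** *Let $1\le\beta<2$. There are critical laws $f_k\in\mathcal F_\beta(1/5,2)$ with the following property. Take any black box generator with input $k$ that is exact for all $k$ and all critical $f\in\mathcal F_\beta(1/5,2)$. When run on $f_k$ with $k$ ancestors, it makes more than*
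$$\frac{2-\beta}{240}\,\log k$$
*calls, with probability tending to one as $k\to\infty$. No limit is placed on the sizes of the calls or on the computation between them.*

If $\beta\ge2$, then by (2), Theorem 1 applies to all of $\mathcal F_\beta(b,M)$ with $v=M$ and $a=b^2/(5M)$. This gives the threshold.

**COROLLARY.** *Fix $\beta\ge1$, $0<b\le1/5$ and $M\ge2$. An exact black box generator with inputs $k$ and $m$, whose expected time is bounded over all $k$ and all $f\in\mathcal F_\beta(b,M)$, exists if and only if $\beta\ge2$.*

The constants in Theorem 1 are large, and two of them come from a compactness argument. The theorem thus settles the order of complexity, and is not a claim about practical speed. Theorem 2 does not apply to generators that may evaluate $f$ or the probabilities (1).

Our basic tool is the Bernoulli factory (Keane and O'Brien, 1994; Nacu and Peres, 2005; Huber, 2016). Factories were used inside rejection algorithms by Asmussen, Glynn and Thorisson (1992) and Flegal and Herbei (2012). Lee, Doucet and Łatuszyński (2014) used them to carry out the splitting of Nummelin (1978), and we do the same in Property 4.

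A factory alone is too slow here. The event $W_n=x$ has probability $O(1/\sqrt{nv})$, and multiplying a small unknown probability by $R$ takes on the order of $R$ trials. Section 3 removes this cost by using the convolution structure. Section 4 proves Theorem 1, and Section 5 proves Theorem 2.

## 2. Coins and trials.

A *$p$-coin* is a procedure that shows heads with probability $p$. If $\nu$ is a measure on the integers of total mass $|\nu|\le1$, a *$\nu$-trial* is a procedure that returns $x$ with probability $\nu(x)$ and fails otherwise. Repeating it until success yields the law $\nu/|\nu|$. All invocations use fresh randomness, so expected times can be added up by Wald's identity.

**PROPERTY 1** (Huber, 2016, Theorem 1 and the algorithm in Section 2). *Let $R>1$ and $0<\varepsilon<1$ be given, and let the unknown $p$ satisfy $Rp\le1-\varepsilon$. An $Rp$-coin can be flipped using on average at most $C_HR/\varepsilon$ flips of a $p$-coin, with $O(1)$ further operations per flip. The constant $C_H$ is universal.*

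Put $C_0=2C_H+1$.

**PROPERTY 2.**

*(i) Let $R>0$ be given, with $R|\nu|\le1/2$. An $R\nu$-trial can be performed using on average at most $C_0\max(1,R)$ $\nu$-trials.*

*(ii) Let $B\ge1$ and $\varepsilon>0$ be given, with $|X|\le B$ and $\varepsilon\le EX\le1-\varepsilon$. An $(EX)$-coin can be flipped using an expected number of copies of $X$ that is bounded in terms of $B$ and $\varepsilon$.*

*In both cases the remaining work is of the same order.*

PROOF. (i) If $R\le1$, keep the result of one trial with probability $R$. If $R>1$, regard success of a trial as a $|\nu|$-coin, and flip an $R|\nu|$-coin. On tails, fail. On heads, run new trials until one succeeds. The expected number of new trials is at most $R$.

(ii) Write $x=EX$. Showing heads with probability $(B-X)/(2B)$ gives a $(B-x)/(2B)$-coin. Double it by Property 1 and exchange heads and tails, to get an $(x/B)$-coin. Then multiply by $B$. □

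We refer to (i) as *amplification by $R$*.

## 3. A coin for the local probability.

In this section and the next, $(f,v)$ is $a$-regular and all constants depend only upon $a$, unless stated otherwise. The value of $C$ may change from line to line. *Bounded time* means expected time at most $C$. Put
$$\varphi(t)=Ee^{itW_1},\qquad w_n=\lceil\sqrt{nv}\,\rceil .$$
The inversion formula
$$P_n(x)=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(t)^ne^{-itx}\,dt\tag{3}$$
gives $P_n(x)\le(4\pi anv)^{-1/2}$. Also, $a\le p_0=P_1(1)\le EW_1^2\le v+\mu$. Hence
$$w_nP_n(x)\le C,\qquad v\le a^{-3},\qquad \max(v,\mu)\ge a/2.\tag{4}$$

We want a coin whose probability is a constant multiple of $w_nP_n(x)$. The first step is an unbiased estimate that is bounded, but may be negative.

**PROPERTY 3.** *There is a constant $B\ge1$ such that, for $nv\ge1$ and any integer $x$, we can generate in bounded time a variate $X$ with $|X|\le B$ and $EX=w_nP_n(x)$.*

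PROOF. Fix $0<|t|\le\pi$ and let $h=\lceil3/(avt^2)\rceil$. Then $|\varphi(t)^h|\le e^{-3}<1/8$. The bounded variate $1/2+2\cos(tW_h)$ has mean $1/2+2\,\mathrm{Re}\,\varphi(t)^h$, which lies in $[1/4,3/4]$. By Property 2(ii), we can flip a coin with this probability in bounded time. Score $1/4$ for heads and $-1/4$ for tails. The score has mean $\mathrm{Re}\,\varphi(t)^h$. Treating the imaginary part in the same way, we obtain a complex variate $Z$ with
$$EZ=\varphi(t)^h,\qquad |Z|\le1/2 .$$

Let $r=\lfloor n/h\rfloor$, and multiply independent variates to form
$$Y(t)=Z_1\cdots Z_r\,e^{itW_{n-rh}} .$$
Its mean is $\varphi(t)^n$, and it takes expected time at most $C(1+r)\le C(1+nvt^2)$. By (4), $h\le C/(vt^2)$. So there is a constant $\theta>0$ for which, with probability one,
$$|Y(t)|\le2^{-r}\le2e^{-\theta nvt^2}.$$

Now draw $T$ from the normal density $\psi(t)=\sqrt{\theta nv/\pi}\,e^{-\theta nvt^2}$. Set $X=0$ if $|T|>\pi$, and otherwise set
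$$X=\frac{w_n\,\mathrm{Re}\big(Y(T)e^{-iTx}\big)}{2\pi\psi(T)} .$$
By (3), $EX=w_nP_n(x)$. Since $w_n\le2\sqrt{nv}$, we have $|X|\le2/\sqrt{\pi\theta}$. The time is bounded because $E(nvT^2)=1/(2\theta)$. □

Property 2(ii) turns $X$ into a coin only where its mean stays away from zero. We therefore use it only near the center of the distribution. Let $U_n$ be the uniform law on
$$I_n=\{\lfloor n\mu\rfloor+1,\dots,\lfloor n\mu\rfloor+w_n\}.$$

**PROPERTY 4.** *There are constants $A\ge1$ and $0<\alpha\le1/2$ such that, whenever $nv\ge A$,*
$$P_n=\alpha U_n+(1-\alpha)Q_n,$$
*where $Q_n$ is a probability law that can be sampled in bounded time.*

PROOF. We first show that, for suitable $A$ and $\alpha$,
$$w_nP_n(x)\ge2\alpha\qquad(x\in I_n,\ nv\ge A).\tag{5}$$
Suppose not. Then there is a sequence of $a$-regular pairs, together with $n$ and $x\in I_n$, along which $nv\to\infty$ and $w_nP_n(x)\to0$. By (4), $n\to\infty$.

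The variables $(W_n-n\mu)/\sqrt{nv}$ have mean zero and variance at most one. Pass to a subsequence on which they converge in law and $(x-n\mu)/\sqrt{nv}\to z\in[0,2]$. The limit law is infinitely divisible, and its characteristic function at $u$ has modulus at most $e^{-au^2}$. The jump part of a Lévy-Khinchine exponent is $o(u^2)$ as $|u|\to\infty$, so the limit has a nondegenerate normal component. Its density is therefore continuous and everywhere positive. By (3) and dominated convergence, $\sqrt{nv}\,P_n(x)$ tends to the value of this density at $z$. This contradiction proves (5), and with it the decomposition.

For $x\in I_n$, take $X$ from Property 3. The variate $(X-\alpha)/(2B)$ is bounded by one, and by (5) its mean lies in $[\alpha/(2B),1/2]$. So we can flip a $(w_nP_n(x)-\alpha)/(2B)$-coin in bounded time. Perform one of the following two steps, each with probability $1/2$.

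- Draw $x$ uniformly from $I_n$, and return it if this coin shows heads.
- Call for $W_n$. If it lies outside $I_n$, return it with probability $1/(2B)$.

This is a $\frac{1-\alpha}{4B}Q_n$-trial. Repeat it until it succeeds. □

**PROPERTY 5.** *There is a constant $c_1>0$ such that, for every $n\ge1$ and every integer $x$, a $c_1w_nP_n(x)$-coin can be flipped in bounded time.*

PROOF. Put $n_*=\lceil A/v\rceil$ and $H=\lfloor\sqrt{n/(2n_*)}\rfloor$, which may be zero. For $1\le i\le H$, let $n_i=\lfloor n/(2i^2)\rfloor$. Then $n_i\ge n_*$ and $n_1+\cdots+n_H<n$. From $n_i\ge n/(4i^2)$ and $n_*\le C/v$ we get
$$w_n/w_{n_i}\le4i,\qquad w_n\le C(H+1).\tag{6}$$

Apply Property 4 to blocks of $n_1,n_2,\dots$ steps, and stop at the first block that uses its uniform component. This gives
$$P_n=\sum_{i=1}^H\alpha(1-\alpha)^{i-1}\,U_{n_i}*G_i+(1-\alpha)^HG_{H+1},$$
where
$$G_i=Q_{n_1}*\cdots*Q_{n_{i-1}}*P_{n-n_1-\cdots-n_i}\quad(i\le H),$$
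$$G_{H+1}=Q_{n_1}*\cdots*Q_{n_H}*P_{n-n_1-\cdots-n_H}.$$
A variate $V_i$ with law $G_i$ takes expected time at most $Ci$.

Let $E_i$ be the event $x-V_i\in I_{n_i}$ for $i\le H$, and let $E_{H+1}$ be the event $V_{H+1}=x$. Then
$$w_nP_n(x)=\sum_{i=1}^{H+1}\lambda_iP\{E_i\},$$
with the known weights $\lambda_i=\alpha(1-\alpha)^{i-1}w_n/w_{n_i}$ for $i\le H$, and $\lambda_{H+1}=(1-\alpha)^Hw_n$. By (6), $\lambda_i\le Ci(1-\alpha)^{i-1}$. Hence, for a constant $c_1>0$,
$$c_1\lambda_i\le g_i:=(\alpha/2)(1-\alpha/2)^{i-1}.$$

Draw $i$ from the geometric law $(g_i)$. If $i\le H+1$, then with probability $c_1\lambda_i/g_i$ generate $V_i$, and show heads if $E_i$ occurs. Show tails in all other cases. The expected time is at most $C\sum_i ig_i$. □

## 4. The halving method.

The natural scale of $N_k$ is
$$t_k=\min(k^2/v,\ k/\mu),$$
where $k/0=\infty$. We treat the values above and below $\varepsilon t_k$ separately.

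**PROPERTY 6.** *Let $0<\varepsilon<1$. There is a trial that returns each $n\ge\varepsilon t_k$ with probability $c_2P\{N_k=n\}$, and returns no other value. The constant $c_2\in(0,1]$ and the bound on the expected time depend only upon $a$ and $\varepsilon$.*

PROOF. We cut the walk into two comparable pieces. The piece that deviates more from its mean is generated first, and its value restricts the length of the other piece.

For $n\ge2$, call a pair of positive integers $(\ell,j)$ a *cut* of $n$ if $\ell+j=n$ and $\ell/2\le j\le2\ell$. The number of cuts is
$$\Lambda_n=n+1-2\lceil n/3\rceil\ge n/4 .$$
Let $\chi=\chi(\ell,j,x)$ be $2$, $1$ or $0$ according as $|k-x-j\mu|$ is less than, equal to or greater than $|x-\ell\mu|$. The involution $(\ell,j,x)\mapsto(j,\ell,k-x)$ preserves $P_\ell(x)P_j(k-x)$ and changes $\chi$ into $2-\chi$. Thus (1) gives
$$P\{N_k=n\}=\frac{k}{n\Lambda_n}\sum_{\text{cuts }(\ell,j)}\ \sum_x\chi\,P_\ell(x)P_j(k-x).\tag{7}$$

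*The second piece.* Fix $\ell$ and $x$. The values of $j$ that contribute to (7) lie in the interval of integers
$$J=\{j:\ \ell/2\le j\le2\ell,\ \ |k-x-j\mu|\le|x-\ell\mu|\}.$$
For $j\in J$ we have $w_j\ge w_\ell/2$. Put $\kappa_\ell=\max(\mu,w_\ell/\ell)$. We claim that
$$\kappa_\ell\sum_{j\in J}P_j(k-x)\le C.\tag{8}$$
If $\kappa_\ell=w_\ell/\ell$, this follows from (4) and $|J|\le2\ell$. Suppose instead that $\kappa_\ell=\mu>0$. The walk reaches level $1$ with probability one, so by the strong Markov property no level has a larger expected number of visits. By (1), that number is $\sum_jP_j(1)=EN_1=1/\mu$. This proves (8).

Choose a constant $c_3\le1$ such that $c_3$ times the left side of (8) is always at most $1/2$. If $J$ is not empty, draw $j$ uniformly from $J$, keep it with probability $w_\ell/(2w_j)$, and return it if the coin of Property 5 for $P_j(k-x)$ shows heads. This returns $j$ with probability $c_1w_\ell P_j(k-x)/(2|J|)$. Amplify by
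$$R(\ell,x)=\frac{2c_3\kappa_\ell|J|}{c_1w_\ell}.$$
The result, which we call the *inner trial*, returns $j\in J$ with probability $c_3\kappa_\ell P_j(k-x)$.

Since $|J|\le2\ell$ and $\mu|J|\le1+2|x-\ell\mu|$,
$$R(\ell,x)\le C\left(1+\frac{|x-\ell\mu|}{w_\ell}\right).$$
But $E|W_\ell-\ell\mu|\le w_\ell$. So when $x$ is a copy of $W_\ell$, the inner trial takes bounded time, uniformly in $\ell$.

*The first piece.* Every cut of an $n\ge\varepsilon t_k$ has $\ell\ge\ell_0:=\lceil\varepsilon t_k/3\rceil$. If $U$ is uniform on $[0,1]$, then $\lfloor\ell_0/U^2\rfloor$ takes the value $\ell\ge\ell_0$ with probability
$$q_\ell=\sqrt{\ell_0/\ell}-\sqrt{\ell_0/(\ell+1)}\ \ge\ \frac{\sqrt{\ell_0}}{6\,\ell^{3/2}} .$$
For such $\ell$,
$$\frac{k}{\ell\kappa_\ell}\le\min\left(\frac{k}{\mu\ell},\frac{k}{\sqrt{\ell v}}\right)\le\max\left(\frac{t_k}{\ell},\sqrt{\frac{t_k}{\ell}}\right)\le\frac3\varepsilon\sqrt{\frac{\ell_0}{\ell}} .$$
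Together with $n\Lambda_n\ge\ell^2/4$ and $\chi\le2$, this shows that
$$p^*:=\frac{\varepsilon k\chi}{144\,n\Lambda_n\kappa_\ell q_\ell}\le1 .$$

```
Outer trial.
  generate U uniform on [0,1];  ℓ ← ⌊ℓ0/U²⌋
  x ← a copy of W_ℓ             (one call)
  if J is empty then fail
  j ← result of the inner trial (fail if it fails)
  n ← ℓ + j
  if n < ε t_k then fail
  return n with probability p*, and fail otherwise
```

By (7), the outer trial returns each $n\ge\max(2,\varepsilon t_k)$ with probability $(\varepsilon c_3/144)P\{N_k=n\}$.

It remains to include $n=1$, for which $P\{N_k=1\}=P_1(k)$. Run the outer trial with probability $1/2$. Otherwise call for $W_1$, and if $W_1=k$ and $\varepsilon t_k\le1$, return $1$ with probability $\varepsilon c_3/144$. The property follows with $c_2=\varepsilon c_3/288$. □

A small value of $N_k$ requires both halves of the ancestors to have few descendants. We can amplify these two rare events separately. The gains then multiply while the costs only add, and this makes a recursion affordable.

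PROOF OF THEOREM 1. Set
$$R=4C_0,\qquad\varepsilon=\min\big(a/2,\ (12R)^{-2}\big).$$
By (4), $\varepsilon t_1\le1$, so Property 6 covers all values when $k=1$.

For $k\ge2$, let $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$. Both are at least $k/3$. Let $\nu_i$ be the law of $N_{k_i}$ restricted to the integers less than $\varepsilon t_k$. Doob's inequality for the submartingale $W$, with $n=\lfloor\varepsilon t_k\rfloor$, gives
$$|\nu_i|\le P\Big\{\max_{j\le n}W_j\ge k_i\Big\}\le\frac{n\mu+\sqrt{nv}}{k_i}\le3(\varepsilon+\sqrt\varepsilon)\le\frac1{2R}.$$
A generator for $N_{k_i}$ thus provides a $\nu_i$-trial that may be amplified by $R$.

```
Halving method: Generate(k).
  loop
    generate U uniform on [0,1]
    case
      U < 1/2:
        perform the trial of Property 6
        if it yields n then return n
      U > 1 − c2/(2R²) and k ≥ 2:
        perform an Rν1-trial, based on Generate(k1)
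        perform an Rν2-trial, based on Generate(k2)
        if they yield n1, n2 and n1 + n2 < ε t_k
          then return n1 + n2
```

We use induction on $k$. The variable $N_k$ is distributed as the sum of independent copies of $N_{k_1}$ and $N_{k_2}$. Hence $(\nu_1*\nu_2)(n)=P\{N_k=n\}$ for $n<\varepsilon t_k$. One iteration therefore returns any given $n$, large or small, with probability $(c_2/2)P\{N_k=n\}$. The output is exact, and the expected number of iterations is $2/c_2$.

By Property 2(i), the expected number of recursive invocations made directly by Generate($k$) is at most
$$\frac2{c_2}\cdot\frac{c_2}{2R^2}\cdot2C_0R=\frac12 .$$
All other work takes bounded time. The expected total time $\tau_k$ thus satisfies $\tau_1\le C$ and $\tau_k\le C+\frac12\max_{j<k}\tau_j$. It follows that $\tau_k\le2C$ for all $k$. □

THE CLASSICAL FAMILIES. Take $v=\sigma^2$, and let $0<m\le1$.

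A. For the Poisson law, $p_0\ge1/e$ and $p_1\ge\sigma^2/e$.

B. For the binomial $(r,p)$ law with $r\ge2$, $p_0\ge1/4$ and $p_1\ge\sigma^2/e$.

C. For the negative binomial law $f(s)=((1-p)/(1-ps))^r$ with real $r\ge1$, we have $p\le1/2$, $p_0\ge1/e$ and $p_1=rp\,p_0\ge\sigma^2/(4e)$.

By (2), all these pairs are $(1/150)$-regular. Their boxes can be implemented in uniformly bounded expected time (Devroye, 1986). A single algorithm is therefore uniformly fast over all parameters of the Borel-Tanner, binomial-delta ($r\ge2$), Haight and negative binomial-delta ($r\ge1$) laws. With a Poisson or binomial number of ancestors, the same holds for the Poisson-Poisson, Abel and binomial-binomial ($r\ge2$) laws.

BUSY PERIODS. Consider an M/G/1 queue with traffic intensity $0<m\le1$ and service time $S$, where $ES^2\le D(ES)^2$. The number served in a busy period started by $k$ customers is $N_k$, with $\xi$ mixed Poisson. Jensen's inequality gives $p_0\ge1/e$ and, after size-biasing, $p_1\ge me^{-D}$. We may take $v=(1+D)m$. So if sums of service times can be generated at unit cost, the expected time is bounded in terms of $D$ alone.

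A FIXED OFFSPRING LAW. Let $f$ be any law with $m\le1$ and $0<\sigma^2<\infty$, and let $d$ be the greatest common divisor of its support. The law of $\xi/d$, paired with $v=\sigma^2$, is $a$-regular for some $a$. Property 5 for $\xi/d$ then yields Property 5 for $\xi$, since $P_n(x)=0$ unless $d$ divides $n-x$. Section 4 uses aperiodicity only through that coin and its consequence $w_nP_n(x)\le C$. Hence every such $f$ has a black box generator whose expected time is bounded in $k$.

## 5. The lower bound.

We now prove Theorem 2. Suppose that a generator stops after few calls and returns $n$. We construct a rival offspring law under which the observed answers are far more likely than the event $N_k=n$. Exactness for the rival then forces such runs to be rare.

The device of comparing powers of a small probability goes back to the necessary condition of Keane and O'Brien (1994), and is also used in arXiv:2612.47133. Here the rival must in addition be critical, satisfy the moment bound, and imitate the answers to calls of unlimited size.

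Fix $\beta\in[1,2)$. Notation is local to this section, $k$ is large, and the constants $c,C>0$ depend at most upon $\beta$. Put $\gamma=(2-\beta)/20$ and
$$\Delta=k^{-1+10\gamma},\qquad \eta=\lceil k^{1-2\gamma}\rceil,\qquad \rho=k^{1-\gamma},\qquad K=k^{2-6\gamma},$$
$$D=\lceil3\Delta K\rceil,\qquad L=K\log^2k,\qquad q=\lfloor(\gamma/12)\log k\rfloor,\qquad \lambda=\exp(-k^\gamma).$$

THE OFFSPRING LAWS. Let $\delta\in[\Delta,2\Delta]$, and let $\nu$ be a finite measure on the nonnegative integers with $\sum_dd\,\nu(d)=\delta$. Consider the critical law
$$f(s)=\Big(\frac{1+\delta}2+\frac{1-\delta}2\,s\Big)^2\exp\Big(\sum_d\nu(d)(s^d-1)\Big).\tag{9}$$
Under (9), $W_n$ equals $B_n$ minus an independent sum of *jumps*. Here $n-B_n$ is binomial $(2n,(1-\delta)/2)$, and the number of jumps of size $d$ is Poisson with mean $n\nu(d)$. Hoeffding's inequality gives
$$P\{|B_n-\delta n|>t\}\le2e^{-t^2/n}.\tag{10}$$

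The jump part of $\xi$ has $\beta$-th moment at most $2\sum_d d^\beta\nu(d)$. If this tends to zero, then $p_0\to1/4$, $p_1\to1/2$ and $\limsup E\xi^\beta\le3/2$. So $f\in\mathcal F_\beta(1/5,2)$ for large $k$. Every law used below qualifies, because it satisfies
$$\sum_dd^\beta\nu(d)\le2\Delta(2D)^{\beta-1}+o(1)=O(k^{-6\gamma})+o(1).$$

The hard law $f_k$ is (9) with $\delta=\Delta$ and with $\nu$ placing mass $\Delta/\eta$ at the single point $\eta$. Its variance is at most $2\Delta\eta$. Superscripts on probabilities will indicate the offspring law.

RECORDS. The *record* of a run is
$$\omega=((n_1,x_1),\dots,(n_r,x_r);\,n),$$
where the $i$-th call had size $n_i$ and answer $W_{n_i}=x_i\le n_i$, and $n$ is the output. Its probability is
$$P^f(\omega)=\kappa(\omega)\prod_{i=1}^rP^f_{n_i}(x_i),\tag{11}$$
where $\kappa(\omega)$ is the probability that the generator makes these choices when fed these answers. This factor does not depend upon $f$.

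A call of size $\ell$ is *short* if $\ell\le L$, and *long* otherwise. Its answer $x$ is *typical* if
$$-k^3\le x\le\Delta\ell+\sqrt\ell\,\log k\quad\text{(short call)},\qquad |x|\le\sqrt{\ell\Delta D}\quad\text{(long call)}.$$
A record is *quick* if $r\le q$, $1\le n\le K$, all answers are typical, and
$$\Big|k-\sum_ij_ix_i\Big|>\rho\quad\text{for all integers } j_i\ge0\text{ with }\sum_ij_i\le q.\tag{12}$$
There are at most $\binom{2q}{q}\le4^q$ such vectors $j$.

**PROPERTY 7.** *Under $f_k$, the probability that an exact generator stops within $q$ calls with a record that is not quick tends to zero.*

PROOF. *The answers.* By Markov's inequality and (10), a short call has an atypical answer with probability at most $L/k^3+2e^{-\log^2k}$. For a long call, Chebyshev's inequality gives the bound $2\eta/D$. Both bounds are $o(1/q)$.

*The output.* Let $\theta=k^{-1-\gamma}$, so that $\theta\eta\le1$. Applying Jensen's inequality to the binomial part,
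$$\psi:=\log Ee^{\theta W_1}\ge\frac\Delta\eta\,(e^{-\theta\eta}-1+\theta\eta)\ge\frac{\Delta\eta\theta^2}3\ge\frac1{3K}.$$
Stopping the martingale $e^{\theta W_n-\psi n}$ at level $k$ gives $Ee^{-\psi N_k}=e^{-\theta k}$. Hence
$$(1-e^{-1/3})\,P\{N_k>K\}\le\theta k\to0 .$$

*Condition (12).* Let $\Phi(z)=\max(|z|,\rho)^{-1/4}$. We claim that for all real $z$, all $\ell\ge1$ and all integers $0\le j\le q$,
$$E\Phi(z-jW_\ell)\le4\Phi(z).\tag{13}$$
This is clear if $j=0$ or $|z|\le2\rho$. Otherwise, put $s=\sqrt{\ell\Delta\eta}$, take $\rho\le t\le|z|/2$, and consider the event $|z-jW_\ell|\le t$. We bound its probability in two ways.

First, $t/j\ge\eta$. So, given $B_\ell$, the event allows at most $3t/(j\eta)$ values for the number of jumps. Each value has probability at most $(\ell\Delta/\eta)^{-1/2}$, which gives the bound $3t/(js)$. Second, the event implies $|W_\ell|\ge|z|/(2j)$, and $E|W_\ell|\le\sqrt2\,s$. This gives the bound $3js/|z|$.

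Taking the geometric mean, the probability is at most $3\sqrt{t/|z|}$. Therefore
$$E\Phi(z-jW_\ell)=\frac14\int_\rho^\infty t^{-5/4}P\{|z-jW_\ell|\le t\}\,dt\le\big(3\cdot2^{-1/4}+2^{1/4}\big)|z|^{-1/4},$$
which proves (13).

Fix $(j_1,\dots,j_q)$, and put $x_i=0$ for calls that are not made. Apply (13) to each call in turn, conditionally on the past. This yields $E\Phi(k-\sum_i j_ix_i)\le4^qk^{-1/4}$. By Markov's inequality and a union bound, the first $q$ answers violate (12) with probability at most
$$16^q(\rho/k)^{1/4}=16^qk^{-\gamma/4}.$$
This tends to zero because $(\log16)/12<1/4$. □

The *outline* of a record is what remains when its long calls are deleted. Quick records have at most $e^{C\log^2k}$ different outlines.

**PROPERTY 8.** *Let $((n_1,x_1),\dots,(n_r,x_r);n)$ be the outline of a quick record. For $k$ large, uniformly over outlines, there is a critical $f\in\mathcal F_\beta(1/5,2)$ such that*

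*(i) $P^f\{N_k=n\}\le\lambda^{q+1}e^{C\log^2k}$;*

*(ii) $P^f_{n_i}(x_i)\ge\lambda e^{-C\log^2k}$ for $1\le i\le r$;*

*(iii) $P^f_\ell(x)\ge P^{f_k}_\ell(x)/k$ for all $\ell>L$ and all typical $x$.*

PROOF. *The choice of $\delta$.* For integers $j_1,\dots,j_r\ge0$ with sum at most $q$, put
$$X_j=k-\sum_ij_ix_i,\qquad Y_j=n-\sum_ij_in_i .$$
By (12), $|X_j|>\rho$. If $|X_j-\delta Y_j|\le2\eta$ for some $\delta\in[\Delta,2\Delta]$, then $|Y_j|\ge\rho/(4\Delta)$. The set of such $\delta$ is then an interval of length at most $16\Delta\eta/\rho$. Since $4^q\eta/\rho\to0$, these intervals do not cover $[\Delta,2\Delta]$. Choose $\delta$ in that range with
$$|X_j-\delta Y_j|>2\eta\quad\text{for all such }j.\tag{14}$$

*The choice of $\nu$.* Put $y_i=\max(x_i,\lfloor\delta n_i\rfloor)$ and $d_i=y_i-x_i$. As the answers are typical,
$$0\le y_i\le n_i,\qquad|y_i-\delta n_i|\le\sqrt{n_i}\,\log k,\qquad0\le d_i\le2k^3.\tag{15}$$
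For each $i$, introduce *special jumps* of size $d_i$ and rate $\lambda$. We keep the $r$ kinds distinct even if their sizes coincide or vanish. Add *large jumps*, uniform on $\{D+1,\dots,2D\}$, with total rate $u$ chosen so that $\sum_d d\,\nu(d)=\delta$. The special jumps contribute $o(\Delta)$ to each of the first three moments of $\nu$, so $c/K\le u\le C/K$. Let $f$ be the resulting law (9).

*Proof of (i).* By (1), it suffices to bound $P^f_n(k)$. By (10), the event $|B_n-\delta n|>\eta$ has probability at most $2\exp(-k^{2\gamma})\le\lambda^{q+1}$. More than $q$ special jumps occur with probability at most $(Kq\lambda)^{q+1}$. We show that $W_n\ne k$ outside these two events.

There we have $B_n\le2\Delta K+\eta<D$, so a large jump would make $W_n$ negative. If there is no large jump, and there are $j_i$ special jumps of kind $i$, then
$$k-W_n=(X_j-\delta Y_j)-(B_n-\delta n)+\sum_ij_i(y_i-\delta n_i).$$
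By (15), the last two terms total at most $\eta+q\sqrt L\log k\le2\eta$ in absolute value. By (14), $k-W_n\ne0$.

*Proof of (ii).* The answer $x_i$ results if $B_{n_i}=y_i$ and the only jump is one special jump of kind $i$. The latter event has probability
$$n_i\lambda e^{-n_i(u+r\lambda)}\ge\lambda e^{-C\log^2k},$$
because $n_i\le L$. For the former, use the standard estimate
$$\binom Nhp^h(1-p)^{N-h}\ge\frac1{N+1}\exp\Big(-\frac{(h-Np)^2}{Np(1-p)}\Big),\qquad0\le h\le N.$$
(This is the usual entropy bound, with the relative entropy bounded by the chi-square distance.) By (15), it gives $P\{B_{n_i}=y_i\}\ge e^{-C\log^2k}$.

*Proof of (iii).* Under $f$, $W_1$ has mean zero and $E|W_1|^3\le C\Delta D^2$. Its variance $\tau^2$ is of exact order $\Delta D$, and so of exact order $uD^2$. For $\ell>L$, the Lyapunov ratio of $W_\ell$ is at most $C\sqrt{K/\ell}\le C/\log k$. Thus $W_\ell/(\tau\sqrt\ell)$ is asymptotically standard normal, uniformly over $\ell>L$ and over outlines.

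The large jumps give, for $|t|\le\pi$,
$$|Ee^{itW_\ell}|\le\exp\Big(-\ell u\Big(1-\Big|\frac{\sin(Dt/2)}{D\sin(t/2)}\Big|\Big)\Big)\le\exp\big(-c\,\ell u\min(1,D^2t^2)\big).$$
Insert this in formula (3) for $\tau\sqrt\ell\,P^f_\ell(x)$. On $|t|\le1/D$, after rescaling $t$ by $\tau\sqrt\ell$, the integrand is dominated by a fixed Gaussian function. The remaining range contributes at most $CD\sqrt{\ell u}\,e^{-c\ell u}$, which tends to zero since $\ell u\ge c\log^2k$. It follows that
$$\tau\sqrt\ell\,P^f_\ell(x)-\frac1{\sqrt{2\pi}}\,e^{-x^2/(2\tau^2\ell)}\to0$$
uniformly over $x$, over $\ell>L$ and over outlines.

For typical $x$, the ratio $x^2/(\tau^2\ell)$ is bounded. Hence
$$P^f_\ell(x)\ge\frac{c}{\sqrt{\ell\Delta D}}\ge\frac{c\,k^{-7\gamma}}{\sqrt\ell}.$$
On the other hand, the binomial part alone gives $P^{f_k}_\ell(x)\le C/\sqrt\ell$. As $7\gamma<1$, (iii) follows. □

PROOF OF THEOREM 2. Fix the outline of a quick record, with output $n$, and take $f$ from Property 8. By (11), (ii) and (iii), every quick record $\omega$ with this outline satisfies
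$$P^{f_k}(\omega)\le\big(\lambda^{-1}e^{C\log^2k}\big)^q\,P^f(\omega).$$
All these records have output $n$, and the generator is exact for $f$. Their total probability under $f$ is thus at most $P^f\{N_k=n\}$. By (i), their total probability under $f_k$ is at most $\lambda e^{C\log^3k}$.

Summing over outlines, the probability under $f_k$ of a quick record is at most
$$\exp(-k^\gamma+C\log^3k)\to0 .$$
Together with Property 7, this shows that the probability of stopping within $q$ calls tends to zero. Finally, $q+1>(2-\beta)(\log k)/240$. □

## References.

S. Asmussen, P. W. Glynn and H. Thorisson (1992). Stationarity detection in the initial transient problem. *ACM Transactions on Modeling and Computer Simulation* 2, 130–157.

L. Barabesi and L. Pratelli (2012). A note on a universal random variate generator for integer-valued random variables. arXiv:1211.0815.

P. C. Consul and L. R. Shenton (1972). Use of Lagrange expansion for generating discrete generalized probability distributions. *SIAM Journal on Applied Mathematics* 23, 239–248.

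L. Devroye (1986). *Non-Uniform Random Variate Generation*. Springer, New York.

L. Devroye (1987). A simple generator for discrete log-concave distributions. *Computing* 39, 87–91.

L. Devroye (1989). Random variate generators for the Poisson-Poisson and related distributions. *Computational Statistics and Data Analysis* 8, 247–278.

L. Devroye (1992). The branching process method in Lagrange random variate generation. *Communications in Statistics: Simulation and Computation* 21, 1–14.

M. Dwass (1969). The total progeny in a branching process and a related random walk. *Journal of Applied Probability* 6, 682–686.

*Exact probability powering from samples alone at the collision scale*. Preprint, arXiv:2612.47133.

J. M. Flegal and R. Herbei (2012). Exact sampling for intractable probability distributions via a Bernoulli factory. *Electronic Journal of Statistics* 6, 10–37.

M. Huber (2016). Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing* 25, 577–591. arXiv:1308.1562.

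M. S. Keane and G. L. O'Brien (1994). A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation* 4, 213–219.

A. Lee, A. Doucet and K. Łatuszyński (2014). Perfect simulation using atomic regeneration with application to sequential Monte Carlo. arXiv:1407.5770.

Ş. Nacu and Y. Peres (2005). Fast simulation of new coins from old. *Annals of Applied Probability* 15, 93–115.

E. Nummelin (1978). A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 43, 309–318.
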